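# The exact worst-case rate of a primal-dual interior point QP-free algorithm when a multiplier lies outside the safeguard interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual interior point QP-free algorithm of Jian, Zeng, Ma and Zhu truncates its multiplier estimates to a fixed interval $[\underline\varepsilon,\overline\varepsilon]$. Its superlinear convergence theorem assumes that this interval contains all active optimal multipliers. We determine the worst-case rate without that assumption, keeping linear independence, second order sufficiency, strict complementarity and the original boundedness and definiteness hypotheses. The objective gap is then $O(k^{-1/(\nu-2)})$, where $\nu>2$ is a parameter of the algorithm. For every positive multiplier outside the interval, however close to it, this sublinear rate is attained on a convex problem in three variables. The example uses positive definite Hessian estimates designed to satisfy the original second order approximation condition, and it works from an open set of starting points with suitable initial weights. The rate is also attained, on a possibly nonconvex problem, by the Hessian rule of the original implementation. For asymptotically exact Hessians, an error of this exact order can occur if an active multiplier is below $\underline\varepsilon/2$, and cannot occur if all are above $\underline\varepsilon/2$.

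**MSC:** 90C30; 90C51; 65K05

**Keywords:** primal-dual interior method; QP-free algorithm; multiplier safeguard; lower bound; sublinear convergence

## 1 Introduction

We study the local behavior of a feasible method for

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I,$$

where $x\in\mathbb R^n$ and $I$ is finite. Equality constraints can be brought to this form by the penalty scheme of Mayne and Polak [7].

*Primal-dual interior point* (PDIP) QP-free methods obtain their directions from *systems of linear equations* (SLEs). They go back to Panier, Tits and Herskovits [2], and were developed by Bakhtiari and Tits [3], Tits et al. [4] and Jian et al. [5]. A recent relative works on Riemannian manifolds [6]. As in the feasible method of Panier and Tits [8], a Newton direction is tilted into the feasible set and then bent by a correction that prevents the Maratos effect [9].

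Jian, Zeng, Ma and Zhu [1] gave a method of this type, Algorithm A, in which all SLEs of an iteration share one reduced matrix. This matrix contains multiplier estimates truncated to $[\underline\varepsilon,\overline\varepsilon]$. They proved convergence for any such interval, and superlinear convergence under the additional condition

$$\text{(S)}\qquad \underline\varepsilon\le\lambda_j^*\le\overline\varepsilon\quad\text{for every active constraint } j,$$

which is (34) in [1]. Upper bounds of the same kind occur in [2–4].

Condition (S) cannot be checked in advance, and rescaling the objective can destroy it. One would expect a small violation to replace superlinear convergence by fast linear convergence. We show that much more can be lost. Under the hypotheses H1–H4 of [1], recalled in Section 2, our results are as follows.

(a) Whether or not (S) holds, $f(x^k)-f(x^*)=O(k^{-1/(\nu-2)})$, where $\nu>2$ is the tilt exponent (Theorem 1).

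(b) For all admissible parameters and every positive multiplier outside the interval, this order is attained on a convex problem with three variables and two constraints. The Hessian estimates are bounded and uniformly positive definite. They can be designed to satisfy either of the two approximation conditions used in [1] (Theorems 2(i) and 3).

(c) For every such multiplier, the order is also attained by the Hessian rule implemented in [1], on a possibly nonconvex problem with quadratic data (Theorem 2(ii)). For the value $\nu=3$ used there, the rate is $\Theta(1/k)$.

(d) For asymptotically exact Hessians, the threshold for an error of exact order $k^{-1/(\nu-2)}$ is $\underline\varepsilon/2$ (Theorems 2(iii) and 5). Even with exact Hessians, any violation of (S) allows starting points of arbitrarily small gap $F_0$ from which halving the gap takes $\Omega(F_0^{-(\nu-2)})$ iterations (Theorem 4).

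The lower bounds hold on open sets of starting points, with the truncated optimal multipliers as initial weights. Thus (S) cannot be relaxed by any factor in the rate theorem of [1], even if its conclusion is weakened to linear convergence.

The closest negative results known to us have different causes. The examples of Byrd [10] and Yuan [11] lose one-step, but not two-step, superlinear convergence through inexact Hessians. Monteiro and Wright [12] showed that failure of strict complementarity prevents superlinear convergence of a class of interior methods. Wächter and Biegler [13] showed that infeasible interior methods can stall away from any solution. Sublinear upper bounds are known for first order interior methods on quadratic programs [14]. We know of no earlier sublinear lower bound for a corrected PDIP method at a solution satisfying all the standard regularity conditions.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The index $k$ is often dropped, and a superscript $+$ marks the next iterate.

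## 2 Description of algorithm

Write $s_j=-g_j(x)$, $a_j=\nabla g_j(x)$ and $L(x,\lambda)=f(x)+\sum_j\lambda_jg_j(x)$. Given a working set $I_k$, weights $z_j>0$ and a symmetric matrix $H$, let $\mathrm{SLE}(\zeta,\mu)$ be the system

$$Hd+\sum_{j\in I_k}\lambda_ja_j=-\zeta\nabla f(x),\qquad z_ja_j^Td-s_j\lambda_j=\mu_j\quad(j\in I_k).\tag{1}$$

Its matrix is denoted by $V$. Multipliers outside $I_k$ are set to zero.

**Algorithm A** ([1], with termination tolerance zero)

*Parameters:* $\alpha\in(0,\frac12)$; $\sigma,\beta,\theta,r\in(0,1)$; $\xi\in(2,3)$; $\nu>2$; $M,p>0$; $0<\underline\varepsilon<\overline\varepsilon$.

*Data:* a strictly feasible $x^0$ and weights $z_j^0\in[\underline\varepsilon,\overline\varepsilon]$.

**Step 1.** Let $\Phi_k=(\nabla_xL(x,\bar\lambda^{k-1}),\min\{s,\bar\lambda^{k-1}\})$, where $\bar\lambda^{-1}=z^0$. Stop if $\Phi_k=0$. Otherwise put $I_k=\{j:s_j\le\|\Phi_k\|^r\}$.

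**Step 2.** Choose $H=H_k$ so that $Q_k=H_k+\sum_{j\in I_k}(z_j/s_j)a_ja_j^T$ is positive definite.

**Step 3.** Let $(\bar d,\bar\lambda)$ solve $\mathrm{SLE}(1,0)$. With $j$ ranging over $I_k$, put

$$\phi_j=\min\{0,Ms_j-(\max\{-\bar\lambda_j,0\})^p\},\qquad m=\|\bar d\|^\nu+\|\phi\|,\qquad \Gamma=\sum_j\bar\lambda_j\phi_j/z_j.$$

Take the largest $\varphi\in[0,1]$ with $\varphi(m\sum_j\bar\lambda_j+\Gamma)\le(1-\theta)|\nabla f^T\bar d-\Gamma|$. Let $(d,\lambda)$ solve $\mathrm{SLE}(1,(1-\varphi)\phi-\varphi mz)$.

**Step 4.** If (3) below holds with $t=1$ and $\tilde d=0$, go to Step 7 with these values.

**Step 5.** Let $(\hat d,\hat\lambda)$ solve $\mathrm{SLE}(0,\hat\mu)$, where

$$\hat\mu_j=-\omega-z_jg_j(x+d),\qquad \omega=\max\Big\{\|d\|^\xi,\ \|d\|^2\max_{j\in I_k,\,\lambda_j\ne0}|1-z_j/\lambda_j|^\sigma\Big\}.\tag{2}$$

Set $\tilde d=\hat d$ if $\|\hat d\|\le\|d\|$, and $\tilde d=0$ otherwise.

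**Step 6.** With $x(t)=x+td+t^2\tilde d$, let $t=t_k$ be the first of $1,\beta,\beta^2,\dots$ such that

$$f(x(t))\le f(x)+\alpha t\nabla f(x)^Td,\qquad g_j(x(t))<0\quad(j\in I).\tag{3}$$

**Step 7.** Set $x^+=x(t)$ and $z_j^+=\min\{\max\{\|d\|^2+\underline\varepsilon,\lambda_j\},\overline\varepsilon\}$, and return to Step 1.

An iteration is called a *reset* if it reaches Step 5 and $\|\hat d\|>\|d\|$. In the analysis, $\hat d$ is defined by (2) at every iteration. We consider infinite runs under the following hypotheses from [1].

**H1** The functions are continuously differentiable, and a strictly feasible point exists.

**H2** The sequences $\{x^k\}$ and $\{H_k\}$ are bounded, and $\{Q_k\}$ is uniformly positive definite.

**H3** The active constraint gradients are linearly independent at every feasible point.

**H4** The functions are twice continuously differentiable. Some accumulation point $x^*$, with KKT multiplier $\lambda^*$, satisfies strict complementarity and the second order sufficient condition.

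Let $I_*$ be the active set at $x^*$, and put

$$W=\nabla^2_{xx}L(x^*,\lambda^*),\qquad e_k=\|x^k-x^*\|,\qquad F_k=f(x^k)-f(x^*),$$

$$z_j^*=\min\{\max\{\underline\varepsilon,\lambda_j^*\},\overline\varepsilon\},\qquad q_j=\lambda_j^*/z_j^*.$$

Thus (S) says that $q_j=1$ for all $j\in I_*$.

**Proposition 1** ([1], Lemma 4 and Theorem 2) *Under H1–H4, the sequence $\{V_k^{-1}\}$ is bounded, $x^k\to x^*$, $z^k\to z^*$, and both $(\bar d^k,\bar\lambda^k)$ and $(d^k,\lambda^k)$ tend to $(0,\lambda^*)$. For large $k$, $I_k=I_*$ and $\phi^k=0$.*

Let $P_k$ be the orthogonal projector onto $\{d:a_j^Td=0,\ j\in I_k\}$. The two approximation conditions in [1] are:

**H5** $\|P_k(\nabla^2_{xx}L(x^k,\lambda^k)-H_k)P_k\bar d^k\|=o(\|\bar d^k\|)$.

**H5⁺** $\|P_k(\nabla^2_{xx}L(x^k,\lambda^k)-H_k)\bar d^k\|=o(\|\bar d^k\|)$.

Under H1–H4 and (S), Theorem 4 of [1] gives two-step superlinear convergence with H5 and one-step superlinear convergence with H5⁺.

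**Remark 1** (The implemented Hessian) We call formulas (52)–(55) of [1] *rule (R)*. The penalty parameter has no other effect for (P), and we take it to be at most $\overline\varepsilon$, as in the experiments of [1]. We need only one property of the rule. If $I_k=I$ and all eigenvalues of $\nabla^2_{xx}L(x^k,z^k)$ exceed $\underline\varepsilon$, then (R) returns this matrix.

## 3 Analysis of the guaranteed rate

Assume H1–H4, and let $k$ be large. In this section $s$ is the vector of slacks indexed by $I_*$. Let $A$ have the columns $\nabla g_j(x^*)$, $j\in I_*$, and let $P$ be the orthogonal projector onto $\ker A^T$. By H4, the linear map

$$Jh=(PWh,\ A^Th)\in\ker A^T\times\mathbb R^{I_*}$$

is injective. By H3 and a dimension count, it is bijective.

**Lemma 1** *Under H1–H4, for large $k$,*

$$\|\bar d\|\asymp\|d\|\asymp e,\qquad -\nabla f^Td\asymp F\asymp\|s\|+e^2,\qquad \|(\hat d,\hat\lambda)\|=O(F),$$

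$$a_j^Td=(\lambda_j/z_j)s_j-m\quad(j\in I_*),\qquad m=\|\bar d\|^\nu.\tag{4}$$

*Proof* By (1),

$$V(\bar d,\bar\lambda-\lambda^*)=\big(-\nabla_xL(x,\lambda^*),\ (\lambda_j^*s_j)_{j\in I_*}\big),\tag{5}$$

so $\bar d=O(e)$. Let $h=x-x^*$. Since $P\nabla_xL(x^*,\bar\lambda)=0$ and $\bar\lambda\to\lambda^*$, Taylor expansion gives

$$PH\bar d=-PWh+o(e),\qquad A^Th=-s+O(e^2).\tag{6}$$

Also $s_j=z_ja_j^T\bar d/\bar\lambda_j=O(\|\bar d\|)$. The injectivity of $J$ now yields $e=O(\|\bar d\|)$.

Next,

$$-\nabla f^T\bar d=\bar d^TQ_k\bar d=\bar d^TH\bar d+\sum_j\bar\lambda_j^2s_j/z_j.$$

This quantity is at least $ce^2$, at least $c\|s\|-Ce^2$, and at most $C(\|s\|+e^2)$. So it has order $\|s\|+e^2$. As $\phi=0$ and $\nu>2$, Step 3 gives $\varphi=1$. Hence (4) holds and $d-\bar d=O(e^\nu)$, which transfers the estimates to $d$.

Furthermore,

$$F=\tfrac12h^TWh+\sum_j\lambda_j^*s_j+o(e^2),$$

and H4 gives $h^TWh\ge ce^2-C\|A^Th\|^2$. Hence $F\asymp\|s\|+e^2$. Finally, $\omega=O(e^2)$, and (4) gives $g_j(x+d)=O(s_j+e^2)$. So $\hat\mu=O(F)$. ∎

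**Lemma 2** *Under H1–H4, $t_k\ge ce_k^{\nu-2}$ for large $k$. If (S) fails, then $t_k\ge c$ at every sufficiently late iteration that is not a reset.*

*Proof* Only Step 6 needs attention. The constraints outside $I_*$ hold strictly along the whole arc. By Lemma 1,

$$f(x(t))-f(x)=t\nabla f^Td+O(t^2F),$$

so the descent test holds for $t\le c$.

Let $j\in I_*$ and $G_j=\nabla^2g_j(x^*)$. From (1), (2) and (4),

$$-a_j^T\hat d=\omega/z_j+\tfrac12d^TG_jd+O(s_j)+o(e^2).\tag{7}$$

Since $\|\tilde d\|\le\|d\|$, we have, uniformly for $t\in(0,1]$,

$$-g_j(x(t))=s_j-ta_j^Td-t^2a_j^T\tilde d-\tfrac12t^2d^TG_jd+O(t^3e^2)+t^2o(e^2).\tag{8}$$

For either value of $\tilde d$, this is at least $(1-Ct)s_j+tm-Ct^2e^2$. That bound is positive for $t\le ce^{\nu-2}$, which proves the first claim.

If (S) fails, then $\omega\ge ce^2$. If also $\tilde d=\hat d$, the terms $d^TG_jd$ in (7) and (8) cancel, and

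$$-g_j(x(t))\ge(1-Ct)s_j+t^2e^2(c-Ct-o(1)).$$

This is positive for all $t$ below a fixed constant. ∎

**Theorem 1** *Suppose that H1–H4 hold.*

(i) *For any safeguard interval, $F_k=O(k^{-1/(\nu-2)})$.*

(ii) *If (S) fails and there are only finitely many resets, then $F_k\to0$ Q-linearly.*

*Proof* By (3) and Lemma 1, $F_{k+1}\le(1-ct_k)F_k$. Together with Lemma 2, this proves (ii). Since $F_k=O(e_k)$, it also gives $F_{k+1}\le(1-cF_k^{\nu-2})F_k$. Therefore $F_{k+1}^{-(\nu-2)}\ge F_k^{-(\nu-2)}+c(\nu-2)$, and summation proves (i). ∎

**Remark 2** (The source of slow steps) When (S) fails, the correction can be of first order in $\|d\|$, and Step 5 may discard it. The gain $t\|\bar d\|^\nu$ from the tilt must then offset a loss of order $t^2\|d\|^2$ on a curved constraint. The examples below make this situation persist.

## 4 Construction of examples

Fix any admissible parameters. Choose any $\lambda_1^*>0$ outside $[\underline\varepsilon,\overline\varepsilon]$ and any $\lambda_2^*\in(\underline\varepsilon,\overline\varepsilon)$. Put $q=q_1\ne1$. In variables $(u,v,w)$, define

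$$g_1=-u+\psi(u,v),\qquad g_2=u^2+v^2-w,\qquad f=\tfrac12(u^2+v^2+w^2)-\lambda_1^*g_1+\lambda_2^*w,\tag{9}$$

where $\psi$ is a quadratic form with either $\psi=0$ or $\psi_{vv}\ne0$.

Then $L(\cdot,\lambda^*)$ is the quadratic form with Hessian

$$W=\operatorname{diag}(\kappa,\kappa,1),\qquad\kappa=1+2\lambda_2^*.$$

So $x^*=0$ is the unique global minimizer, and it satisfies strict complementarity and second order sufficiency. If $\psi=0$, the constraints are convex and $f$ is strongly convex.

H3 could fail only where $g_1=0$ and $\nabla g_1=0$. This is impossible if $\psi=0$. Otherwise, Euler's identity at such a point gives $u=2\psi=2u$. Then $u=0$ and $\psi(0,v)=0$, so $v=0$. But $\nabla g_1\ne0$ there. Hence H3 holds.

Each example is (9) written in variables $x=T(u,v,w)$ for an invertible matrix $T$. The systems (1) and the tests (3) are invariant under this change. We therefore compute in $(u,v,w)$ and measure directions by $\|d\|:=\|Td\|_2$, which can be any inner product norm. The first block of $\Phi_k$ also changes, but we never use it.

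For $\gamma>0$ and $b\in\mathbb R$, let $H(\gamma,b)$ be the matrix of the positive definite form

$$\kappa u^2+(\kappa/\gamma)(v-bu)^2+w^2.$$

In particular, $H(1,0)=W$. Put

$$y=\frac vu,\qquad \chi=\frac{\sqrt{s_2}}u,\qquad \varrho=(1-\beta^2)^{1/4},\qquad \bar\chi=\frac{(1-\varrho)\min\{1,q\}}{12},\qquad K=\frac2{q(1-\varrho)}.$$

Fix $\psi$, the norm, and a compact set of triples $(y,\gamma,b)$ with $\gamma>0$. A state of the algorithm is *admissible* if its triple lies in that set and

$$u>0,\quad 0<\chi\le\bar\chi,\quad I_k=\{1,2\},\quad\|z-z^*\|\le\sqrt u,\quad\|H-H(\gamma,b)\|\le\sqrt u.$$

The estimates below are uniform over admissible states as $u\to0$. At such states,

$$w=O(u^2),\qquad s_1=u+O(u^2),\qquad F=\lambda_1^*u+O(u^2),\qquad e\asymp u.$$

**Lemma 3** *At admissible states with $u$ small, (4) holds, and*

$$\bar d,\ d=-u\,(q,\ \gamma y+bq,\ 0)+o(u),\qquad \hat d=(q-1)u\,(1,b,0)+o(u),\tag{10}$$

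$$\omega=(\omega_*+o(1))\|d\|^2,\qquad\omega_*=|1-1/q|^\sigma>0.$$

*Moreover, $\bar\lambda-\lambda^*$, $\lambda-\lambda^*$, $\hat\lambda$ and $z^+-z^*$ are all $O(u)$.*

*Proof* We have $a_1=(-1,0,0)+O(u)$ and $a_2=(0,0,-1)+O(u)$, and $H$ is bounded and uniformly positive definite. So $V^{-1}$ is bounded, and (5) gives $(\bar d,\bar\lambda-\lambda^*)=O(u)$. The two constraint rows and the $v$-row of (5) then read

$$-z_1\bar d_u=\lambda_1^*u+O(u^2),\qquad \bar d_w=O(u^2),\qquad (H\bar d)_v=-\kappa v+O(u^2).\tag{11}$$

Since $(H\bar d)_v=(\kappa/\gamma)(\bar d_v-b\bar d_u)+o(u)$, the formula for $\bar d$ follows.

As $\bar\lambda>0$, we have $\phi=0$. As $-\nabla f^T\bar d\asymp u$, we have $\varphi=1$. This gives (4) and $(d,\lambda)-(\bar d,\bar\lambda)=O(u^\nu)$. The claims on $d$, $\lambda$, $\omega$ and $z^+$ follow.

Finally, $g_1(x+d)=(q-1)u+o(u)$ and $g_2(x+d)=O(u^2)$. Thus $(\hat d,\hat\lambda)=O(u)$, and the same three rows give

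$$\hat d_u=(q-1)u+o(u),\qquad\hat d_w=O(u^2),\qquad\hat d_v=b\hat d_u+o(u).\qquad∎$$

**Remark 3** (Weights and working set) Suppose that an iteration from an admissible state gives $u/2\le u^+\le u$, with $y^+$ and $\chi^+$ within their bounds. For small $u$, Lemma 3 gives

$$\|z^+-z^*\|\le\sqrt{u^+},\qquad s_j^+\le\min\{1,\bar\lambda_j\}.$$

Hence $\|\Phi_{k+1}\|^r\ge(s_j^+)^r\ge s_j^+$, so $I_{k+1}=\{1,2\}$. The same conditions hold at $k=0$ when $z^0=z^*$. They will not be checked again.

**Lemma 4** *At an admissible state with $u$ small, Step 4 rejects the unit step. If the iteration is a reset, then*

$$cu^{\nu-2}\le t\le\frac{2\chi}q+Cu^{\nu-2}\le\frac14\min\Big\{1,\frac1q\Big\},\qquad \chi^+\le\varrho\chi+Cu^{\nu-2}\le\bar\chi,\tag{12}$$

$$\frac12\le1-2qt\le\frac{u^+}u\le1-\frac{qt}2,\qquad y^+=y+\frac{tu}{u^+}\big[(q-\gamma)y-bq+o(1)\big].\tag{13}$$

*If iterations $k,\dots,k+N-1$ are such resets and $\Sigma$ is the sum of their step sizes, then*

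$$\chi_{k+N}\le\varrho^N\chi_k+Cu_k^{\nu-2},\qquad\Sigma\le K\chi_k+CNu_k^{\nu-2},\qquad\log\frac{u_k}{u_{k+N}}\le4q\Sigma.\tag{14}$$

*Proof* Put $D=(d_u^2+d_v^2)/u^2$ and $m'=m/u^2$. By (10), $q^2/4\le D\le C$ and $m'\asymp u^{\nu-2}$. Because $g_2$ is quadratic, (4) gives the exact formula

$$S(t):=-g_2(x+td)/u^2=(1-t\lambda_2/z_2)\chi^2+tm'-Dt^2,$$

where $\lambda_2/z_2=1+o(1)$. This polynomial has one positive root $t_+$. For small $u$,

$$\frac{m'}D\le t_+\le\frac\chi{\sqrt D}+\frac{m'}D\le\frac{2\chi}q+Cu^{\nu-2}\le\frac{1-\varrho}4\min\Big\{1,\frac1q\Big\}.$$

In particular $S(1)<0$, so Step 4 rejects.

Now suppose that $\tilde d=0$. For $t\le t_+$, we have $-g_1(x+td)=u(1-tq+o(1))>0$. The descent test also holds, because $-\nabla f^Td\asymp u$ and the Taylor remainder is $O(t^2u^2)$. The accepted step therefore satisfies $t<t_+\le t/\beta$. This proves the bounds on $t$. Formula (10) then gives (13), and also $u^+/u\ge\varrho$.

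The rejection of $t/\beta$ controls the next slack. Since $S(t/\beta)\le0$,

$$S(t)=\beta^2S(t/\beta)+(1-\beta^2)\chi^2+(1-\beta)t\Big(m'-\frac{\lambda_2}{z_2}\chi^2\Big)\le\varrho^4\chi^2+tm'.$$

By the upper bound on $t$, the right side is at most $(\varrho^2\chi+Cu^{\nu-2})^2$. As $\chi^+=\sqrt{S(t)}\,u/u^+$, the second part of (12) follows.

Since $u$ decreases, iterating (12) and summing gives the first two bounds in (14). The third follows from (13) and the inequality $-\log(1-a)\le2a$ for $0\le a\le\frac12$. ∎

## 5 Analysis of sublinear convergence

Call a problem together with a rule for $H_k$ *slow* if there is an open set of starting points, with $x^*$ in its closure, having the following property. Every run from this set with $z^0=z^*$ satisfies H1–H4, has uniformly positive definite matrices $H_k$, and obeys

$$F_k\asymp e_k\asymp k^{-1/(\nu-2)}\qquad(k\to\infty).\tag{15}$$

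**Theorem 2** *Fix any admissible parameters and any $\lambda_1^*>0$ outside $[\underline\varepsilon,\overline\varepsilon]$. There are slow examples of the form (9) of each of the following kinds:*

(i) *$\psi=0$, and H5 holds;*

(ii) *$H_k$ is generated by rule (R);*

(iii) *$\psi=0$ and $H_k\equiv W$, provided that $\lambda_1^*<\underline\varepsilon/2$.*

*Proof* Use the norm

$$\|(u,v,w)\|^2=\ell^2\big[\eta^2u^2+(v-u)^2+w^2\big],\qquad\eta=\frac{|q-1|}{2q\max\{1,q\}},\tag{16}$$

with $\ell>0$, and make the following choices.

| Case | $\gamma$ | $b$ | $(q-\gamma)y-bq$ | $y_*$ |
|---|---|---|---|---|
| (i) | $1$ | $y-1/q$ | $1-y$ | $1$ |
| (ii) | $q+1$ | $-1/q$ | $1-y$ | $1$ |
| (iii) | $1$ | $0$ | $-(1-q)y$ | $0$ |

In cases (i) and (iii), take $\psi=0$ and $H_k=H(\gamma,b)$. In case (ii), define $\psi$ by

$$(z_1^*-\lambda_1^*)\nabla^2\psi=H(\gamma,b)-W.$$

The right side involves only $u$ and $v$, and $\psi_{vv}\ne0$ because $\gamma\ne1$. Then $\nabla^2L(\cdot,z)=H(\gamma,b)+O(\|z-z^*\|)$. Choose $\ell$ so small that, in the $x$-variables, this matrix has all eigenvalues above $\underline\varepsilon$ for $z$ near $z^*$. Rule (R) then returns it. Since $z^0=z^*$ and $z^+-z^*=O(u)$, the admissibility condition on $H$ is preserved as in Remark 3.

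*Step A: Every iteration is a reset.* Consider first $y=y_*$. In cases (i) and (ii), formula (10) gives $d=-qu(1,1,0)+o(u)$, and we have $|b-1|\ge1/q$. Hence

$$\frac{\|d\|}{\ell u}\le\frac{|q-1|}{2q}+o(1),\qquad\frac{\|\hat d\|}{\ell u}\ge\frac{|q-1|}q-o(1).$$

In case (iii), $q<\frac12$, so $\|\hat d\|/\|d\|\to(1-q)/q>1$. By continuity, there is $\delta>0$ such that every admissible state with $|y-y_*|\le\delta$ and small $u$ gives a reset.

By (13) and the table,

$$y^+-y_*=(1-t')(y-y_*)+t'o(1),$$

where $t'=tu/u^+$ in cases (i) and (ii), and $t'=(1-q)tu/u^+$ in case (iii). By (12), $0<t'\le\frac12$. So the interval $|y-y_*|\le\delta$ is invariant for small $u$.

Start with $|y_0-y_*|<\delta$, $0<\chi_0<\bar\chi$ and $u_0>0$ sufficiently small. By induction, all states are admissible and all iterations are resets.

*Step B: The rate.* By (12) and (13), $u_{k+1}\le(1-cu_k^{\nu-2})u_k$. As in Theorem 1, $u_k=O(k^{-1/(\nu-2)})$. In particular $x^k\to0$, and H1–H4 hold.

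For large $l$, let $k<l$ be the last index with $u_k\ge3u_l$. Then $u_k\le2u_{k+1}<6u_l$. Since $4qK\bar\chi\le\frac23$, the bounds (14) give

$$\log3\le\tfrac23+C(l-k)u_k^{\nu-2}\le\tfrac23+Cl\,u_l^{\nu-2}.$$

Thus $u_l\ge cl^{-1/(\nu-2)}$, and (15) follows.

Finally, the range of $P_k$ is spanned by a vector tending to $(0,1,0)$. In case (i), $(H_k)_{vv}=W_{vv}$ and $\nabla^2L(x^k,\lambda^k)\to W$. Hence H5 holds. ∎

The one-sided condition H5⁺ needs a different construction. It forces $d_v=-v+o(u)$, so $y$ drifts during resets. We undo the drift with an occasional corrected step, short enough that Lemma 4 applies again afterwards.

**Theorem 3** *Fix any admissible parameters and any $\lambda_1^*>0$ outside $[\underline\varepsilon,\overline\varepsilon]$. There is a slow example of the form (9) with $\psi=0$ in which $H_k$ is a function of $x^k$ and H5⁺ holds.*

*Proof* *Step A: Choice of the data.* Let $\iota=\operatorname{sign}(q-1)$. Choose $\Delta>0$ with

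$$\frac\Delta{\sqrt\beta}\le\min\Big\{\bar\chi,\ \frac1{52K|q-1|}\Big\}.\tag{17}$$

We will keep $y\in[2\Delta,6\Delta]$. Let $\tau$ be a small power of $\beta$, to be fixed in Step B. Put

$$B=\frac\Delta{|q-1|\tau^2},\qquad\eta=\frac q{2|q-1|},\qquad \ell^2=\frac{\lambda_2^*\Delta^2}{\beta\tau^2\omega_*q^2(1+\eta^2)},$$

and use the norm

$$\|(u,v,w)\|^2=\ell^2\big[(u+v/B)^2+\eta^2u^2+w^2\big].$$

Call a state a *turning state* if $\iota(y-4\Delta)\ge0$. Define

$$H_k=H(1-bq/y,\ b),\qquad b=\begin{cases}-B&\text{at turning states},\\-B'&\text{otherwise},\end{cases}$$

where $B'>B$ is chosen below. The triples $(y,\gamma,b)$ lie in a compact set with $\gamma>1$, and $\gamma y+bq=y$. By (10),

$$\bar d,\ d=-u(q,y,0)+o(u),\qquad \frac{\|d\|^2}{\ell^2u^2}=(q+y/B)^2+\eta^2q^2+o(1).\tag{18}$$

At turning states, $\|\hat d\|/(\ell u)\to q/2$, so the correction is kept. At the other states,

$$\|\hat d\|/(\ell u)\ge|q-1|(B'/B-1)-o(1).$$

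Choose $B'$ so large that these states give resets. The constants are chosen in the order $\Delta$, $\tau$, $B'$, and the bound on $u_0$ is chosen last.

*Step B: A turning iteration.* Consider a turning state. In this step, $o(1)$ refers to $(u,\chi)\to0$. Step 4 rejects by Lemma 4.

Let $|\cdot|$ be the ordinary Euclidean length of the $(u,v)$-part of a vector. Since $g_2$ is quadratic,

$$-g_2(x(t))=s_2-ta_2^Td-t^2a_2^T\hat d-t^2|d+t\hat d|^2.$$

Here $s_2$ and $a_2^Td$ are $o(u^2)$. By (1) and (2), $-a_2^T\hat d=\omega/z_2+|d|^2+o(u^2)$. Using (10) and (18), we obtain

$$\frac{-g_2(x(t))}{u^2}=\frac{t^2\omega}{z_2u^2}-2t^3(q-1)(By-q)-t^4(q-1)^2(1+B^2)+o(1).$$

Insert the values of $B$ and $\ell$. For $\tau\le t\le1$, this gives

$$\frac{-g_2(x(t))}{u^2}=\Big(\frac t\tau\Big)^4\Big[\Delta^2\Big(\frac{\tau^2}{\beta t^2}-1\Big)+O(\tau)\Big]+o(1),\tag{19}$$

where the constant in $O(\tau)$ depends only on $q$, $\beta$ and $\Delta$.

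The coefficient of $\Delta^2$ in the bracket is at most $\beta-1<0$ for $t\ge\tau/\beta$. It equals $1/\beta-1>0$ for $t=\tau$. So, for small $\tau$, the first trial value satisfying the second constraint is $\tau$. At that value,

$$\frac{u^+}u=1-\tau\big(q-\tau(q-1)\big)+o(1),\qquad f(x^+)-f(x)=\lambda_1^*(u^+-u)+o(u).$$

Also $\nabla f^Td=-\lambda_1^*qu+o(u)$. Thus, for small $\tau$, the first constraint and the descent test hold, and $t=\tau$ is accepted. Moreover,

$$v^+/u=(1-\tau)y-\iota\Delta+o(1).$$

We can therefore fix $\tau$ so small that, for all sufficiently small $u$ and $\chi$, a turning iteration gives

$$\tfrac12\le u^+/u\le1-\tfrac14q\tau,\qquad |y^+-(y-\iota\Delta)|\le\Delta/4,\qquad\chi^+\le\Delta/\sqrt\beta.\tag{20}$$

The last bound follows from (19) at $t=\tau$.

*Step C: One cycle.* Say that a cycle starts at $k$ if

$$\Delta/2\le\iota(4\Delta-y_k)\le2\Delta,\qquad0<\chi_k\le\Delta/\sqrt\beta.\tag{21}$$

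Until a turning state is reached, all iterations are resets. The bracket in (13) is $(q-1)y+o(1)$, so for small $u_k$,

$$|q-1|\Delta\,t\le\iota(y^+-y)\le13|q-1|\Delta\,t.\tag{22}$$

By (12), (14) and $K>2/q$, each of these steps has $t\le K\Delta/\sqrt\beta$. By (17), each changes $y$ by at most $\Delta/4$.

A turning state must be reached. Otherwise (22) would make the step sizes summable. Then $u$ would stay away from zero by (14), contradicting $t\ge cu^{\nu-2}$.

Let $N$ be the number of resets before the turning state, and let $\Sigma$ be the sum of their step sizes. The total movement of $y$ lies between $\Delta/2$ and $9\Delta/4$. So (22) gives

$$\frac1{26|q-1|}\le\Sigma\le\frac9{4|q-1|}.\tag{23}$$

On the other hand, (14) and (17) give $\Sigma\le1/(52|q-1|)+CNu_k^{\nu-2}$. Hence

$$N\ge cu_k^{-(\nu-2)}.\tag{24}$$

By (14) and (24), $\chi_{k+N}\to0$ uniformly as $u_k\to0$, so Step B applies at $k+N$. Since $0\le\iota(y_{k+N}-4\Delta)\le\Delta/4$, the bounds (20) show that a new cycle starts at $k+N+1$. Throughout, $y$ has remained in $[2\Delta,6\Delta]$.

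*Step D: The rate and H5⁺.* Start in the interior of (21) with $u_0$ sufficiently small. The run is then an infinite sequence of cycles. Every iteration satisfies $u^+\le(1-cu^{\nu-2})u$, so $u_k=O(k^{-1/(\nu-2)})$ and H1–H4 hold.

By (14), (20) and (23), one cycle reduces $u$ by at most a fixed factor. If $l$ lies in the cycle following the one that starts at $k$, then $u_l\ge cu_k$. By (24),

$$l\ge cu_k^{-(\nu-2)}\ge cu_l^{-(\nu-2)}.$$

This proves (15).

Finally, (11) and (18) give

$$(H_k\bar d)_v=-\kappa v+O(u^2),\qquad(W\bar d)_v=-\kappa v+o(u).$$

The range of $P_k$ is spanned by a vector tending to $(0,1,0)$. Since $\nabla^2L(x^k,\lambda^k)\to W$ and $\|\bar d\|\asymp u$, H5⁺ follows. ∎

## 6 Exact Hessians and choices of safeguards

### 6.1 Exact Hessians

Exact second derivatives do not remove long sequences of resets near the solution.

**Theorem 4** *Fix any admissible parameters and any $\lambda_1^*>0$ outside $[\underline\varepsilon,\overline\varepsilon]$. Take (9) with $\psi=0$ and the norm (16), and let $H_k\equiv W$ and $z^0=z^*$. There are $c>0$ and an open set of starting points, with $x^*$ in its closure, on which*

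$$F_k\ge F_0/2\qquad\text{for all }k\le cF_0^{-(\nu-2)}.$$

*Proof* Here $\gamma=1$ and $b=0$. At $y=q$, formula (10) gives

$$\frac{\|d\|}{\ell u}\le\frac{|q-1|}2+o(1),\qquad\frac{\|\hat d\|}{\ell u}\ge|q-1|-o(1).$$

So there is $\delta>0$ such that admissible states with $|y-q|\le\delta$ and small $u$ give resets.

Start with $|y_0-q|<\delta/2$, $0<\chi_0<u_0^{\nu-2}$ and $u_0$ small. If the first $N$ iterations are such resets, then (14) gives $\Sigma\le CNu_0^{\nu-2}$. By (13), both $|y_N-y_0|$ and $\log(u_0/u_N)$ are at most $C\Sigma$.

For a sufficiently small constant $c$, induction now gives $|y_N-q|\le\delta$ and $u_N\ge3u_0/4$ for all $N\le cu_0^{-(\nu-2)}$. The claim follows from $F=\lambda_1^*u+O(u^2)$. ∎

However, the factor $\frac12$ in Theorem 2(iii) cannot be increased. The proof adapts the dominant-component argument behind Poincaré's theorem on difference equations [15] to step sizes that may tend to zero.

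**Theorem 5** *Suppose that H1–H4 hold, (S) fails, $P(H_k-W)\to0$, and $\lambda_j^*>\underline\varepsilon/2$ for all $j\in I_*$. Then either $\liminf e_{k+1}/e_k=0$, or $F_k\to0$ Q-linearly. In particular, (15) is impossible.*

*Proof* Assume that $e_{k+1}\ge ce_k$ for large $k$. We also have $e_{k+1}\ge(1-Ct_k)e_k$ and $e_k\to0$, so $\sum t_k=\infty$.

Let $G$ be the linear map which, in the coordinates $Jh$, is the identity on the first block and multiplies $(A^Th)_j$ by $q_j$. Its distinct eigenvalues $\vartheta_1<\dots<\vartheta_l$ all exceed $\frac12$. From (1) and (2),

$$PH\hat d=O(e^2),\qquad a_j^T\hat d=(1-q_j)s_j+o(e).$$

Together with (4), (6) and $P(H_k-W)\to0$, this gives, for $h=x-x^*$,

$$d=-Gh+o(e),\qquad\hat d=Gh-h+o(e).\tag{25}$$

Define

$$\pi(\vartheta)=\begin{cases}1-t\vartheta&\text{if the correction is not used},\\1-t^2-t(1-t)\vartheta&\text{if it is used}.\end{cases}$$

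Then $h^+=\pi(G)h+o(te)$. A corrected step with $t=1$ would give $e^+=o(e)$, so eventually all corrected steps have $t\le\beta$. Hence $\pi$ has slope at most $-(1-\beta)t$. Also $\pi(\vartheta_i)\le1$.

Let $n_i$ be the norm of the part of $Jh$ belonging to $\vartheta_i$. Put $\bar n=\sum_in_i\asymp e$ and $\pi_i=\max\{\pi(\vartheta_i),0\}$. We claim that

$$n_i^+=\pi_in_i+o(te).\tag{26}$$

This is clear if $\pi(\vartheta_i)\ge0$. Otherwise $\vartheta_i>1$ and $t>1/\vartheta_i$, and the part in question consists of coordinates $(A^Th)_j$. For each of them,

$$|\pi(\vartheta_i)|s_j+o(e)=(A^Th^+)_j=-s_j^++O(e^2).$$

Both slacks are positive, so $(A^Th^+)_j=o(e)=o(te)$. This proves (26).

Fix $i<l$, and put

$$\Theta=\frac{n_1+\dots+n_i}{\bar n},\qquad U=\sum_{j\le i}\pi_jn_j,\qquad U'=\sum_{j>i}\pi_jn_j.$$

Our assumption and (26) give $c\bar n\le U+U'\le\bar n$, and

$$\Theta^+-\Theta=\frac{(1-\Theta)U-\Theta U'}{U+U'}+o(t).$$

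If $\pi_{i+1}>0$, the numerator is at least $(\pi_i-\pi_{i+1})\Theta(1-\Theta)\bar n$, and $\pi_i-\pi_{i+1}\ge ct$. If $\pi_{i+1}=0$, then $U'=0$ and the fraction equals $1-\Theta$. In both cases,

$$\Theta^+-\Theta\ge t\,[c\,\Theta(1-\Theta)-o(1)].\tag{27}$$

It follows that $\Theta$ tends to $0$ or to $1$. Indeed, suppose that $\limsup\Theta>0$, and take $0<\delta<\min\{\frac13,\limsup\Theta\}$. For large $k$, (27) increases $\Theta$ by at least a fixed multiple of $t_k$ whenever $\Theta\in[\delta,1-\delta]$. It never decreases $\Theta$ by more than $\delta$. Since $\sum t_k=\infty$, $\Theta$ eventually exceeds $1-\delta$ and afterwards stays above $1-2\delta$.

This holds for every $i<l$, so $n_i/\bar n\to1$ for a single index $i\le l$. By (25),

$$\|\hat d\|/\|d\|\to|\vartheta_i-1|/\vartheta_i<1.$$

There are therefore only finitely many resets, and Theorem 1(ii) applies. Each of the two alternatives contradicts (15). ∎

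### 6.2 Choices of safeguards

The lower bounds concern a fixed interval. Remark 12 of [1] suggests enlarging the interval during the run, and the following is one precise way to do so.

**Proposition 2** *Add this rule to Step 1: if $\|\Phi_k\|\le\underline\varepsilon$ and $\bar\lambda_j^{k-1}\notin[\underline\varepsilon,\overline\varepsilon]$ for some $j\in I_k$, halve $\underline\varepsilon$ and double $\overline\varepsilon$. Suppose that H1–H4 hold and that every KKT point is strictly complementary. Then the interval changes finitely often, and the final interval satisfies (S).*

*Proof* Suppose that it changes infinitely often. Along a subsequence of the changes, the index $j$ is fixed, $\Phi_k\to0$, and $x^k$ converges. By H3, the limit is a KKT point and $\bar\lambda^{k-1}$ tends to its multiplier. Since $s_j\le\|\Phi_k\|^r$, constraint $j$ is active there. So $\bar\lambda_j^{k-1}$ has a finite positive limit, and it eventually lies in the expanding interval. This is a contradiction.

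Proposition 1 now applies to the tail of the run. It gives $\Phi_k\to0$, $I_k=I_*$ and $\bar\lambda^{k-1}\to\lambda^*$. If (S) failed, the rule would be triggered again. ∎

## 7 Conclusions

Under H1–H4, the exact worst-case order of the objective gap of Algorithm A without condition (S) is $k^{-1/(\nu-2)}$. Neither convexity together with H5 or H5⁺, nor the implemented Hessian rule, improves this order. One multiplier arbitrarily close to either end of the safeguard interval suffices to attain it. The slow iterations are those in which the correction is discarded for being longer than the main direction.

## 8 Results and discussion

The results are asymptotic, assume exact arithmetic, and are proved for Algorithm A only. The matrices in Theorems 2(i) and 3 are designed for the examples, whereas those in Theorems 2(ii), 2(iii) and 4 are Lagrangian Hessians. The changes of variables become ill-conditioned as $q\to1$, so the bounds do not predict a large slowdown from a small violation on a well-conditioned problem.

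Two questions about asymptotically exact Hessians remain open here. We have not decided whether (15) can occur when the smallest active multiplier equals $\underline\varepsilon/2$. We also have not shown that runs in the first alternative of Theorem 5 converge R-linearly, since very fast steps might alternate with slow passages like those in Theorem 4.
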